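# When Does a Non-Closed Transverse Set Guarantee a Safe Reset?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller that sends a hybrid system into a mode for good must pick a state whose trajectory never leaves the safe set $S$. Such states are usually only approximated, whereas the transverse set $E$, through which trajectories leave $S$, can be computed exactly. We ask when $E$ alone guarantees that a safe state exists. Ważewski's principle gives such guarantees when $E$ is closed. We settle the case in which $E$ is not closed, for polynomial systems of dimension $n\ge2$. We assume that $S$ is compact, connected and regular (for instance, a convex polytope or a smooth sublevel set), and that no trajectory slides along its boundary. Then the guarantee holds if and only if $E$ and $S$ have different semi-algebraic Euler characteristics. If the two agree, there is a polynomial system with the same transverse set, and the same boundary derivatives up to any given order, all of whose trajectories leave $S$. For $n\ge3$, the same boundary data also allow the invariant set to be any finite configuration of hyperbolic equilibria with the correct index sum.

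## 1 Introduction

Hybrid systems alternate continuous evolution with discrete jumps. One way to make them safe by construction is to redesign the states in which the jumps land. This is the reset controller synthesis problem of [1]. If the system has to remain in a mode forever, a safe reset into that mode exists exactly when some trajectory never leaves its safe set $S$.

The method of [1] has two stages. It first computes the *transverse set* $E\subseteq\partial S$ of states that leave $S$ immediately. It then removes all states that reach $E$. The first stage is exact and uses only Lie derivatives on the boundary. The second is approximate and needs the dynamics throughout $S$. How much of the answer is already determined by the first stage?

**Example 1 (A Motivating Example).** On the annulus $S=\{1\le|x|\le2\}$, consider
$$\dot x=f(x)=(-x_2,x_1)+(2-|x|^2)(a-x_1)\,x .$$
If $a>2$, then $E=\emptyset$, and every state is safe for every system with this transverse set.

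Now let $a=1.999$. Then $E$ is the short arc $\{|x|=2,\ x_1>a\}$ together with its lower endpoint. The ring $1\le|x|\le a$, which is over 99% of $S$, is still safe. Yet Theorem 2 gives a polynomial system with the same transverse set, agreeing with $f$ on $\partial S$ to any prescribed order, for which *no* state is safe. If the upper endpoint is added to the arc, the answer reverses: every polynomial system with that transverse set has a safe state.

In this work we show that the example reflects a general rule. Let $\chi$ be the semi-algebraic Euler characteristic, which is $1$ for a closed arc and $0$ for a half-open arc. The main contributions are as follows.

1. For every compact semi-algebraic $S$ and every polynomial field without zeros on $\partial S$, the number $\chi(S)-\chi(E)$ is, up to sign, the total index of the equilibria (Theorem 1). Neither genericity nor closedness of $E$ is needed.
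2. Suppose that $n\ge2$, $S$ is regular, the field is non-sliding, and $E$ is not closed. Then $\chi(E)\ne\chi(S)$ is the *only* way in which $E$, or boundary derivatives of any fixed order, can guarantee a safe state (Theorem 2).
3. Under the same hypotheses and for $n\ge3$, the safe states can be confined to any nonempty open subset of $S$ (Theorem 3). Moreover, any hyperbolic equilibria with the correct index sum can be made the entire invariant set (Theorem 4).

*Scope.* The negative results concern tests that inspect only the boundary. They show that a method which also inspects the interior, such as the semidefinite programs of [1], is unavoidable. We do not classify closed transverse sets.

### 1.1 Related Work

Liu, Zhan and Zhao [12] showed how to compute the local behaviour of a polynomial field at a semi-algebraic set. Ghorbal and Sogokon [8] developed this in terms of exit sets. These works decide whether *all* states are safe.

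The classical tool for showing that *some* state is safe is Ważewski's principle [17, 3]. If $S$ is compact and $E$ is closed but is not a strong deformation retract of $S$, then a safe state exists. Fribourg et al. [7] automated it for switched systems. However, $E$ fails to be closed for a mode of each of the three benchmarks of [1] (Sect. 5).

Morse [13] and Pugh [15] proved index formulas for fields with generic tangencies to a smooth boundary. Srzednicki [16] proved one for blocks, whose exit sets are closed. Theorem 1 removes both restrictions in the semi-algebraic setting.

Katz [11] studies the generic tangency patterns of smooth fields all of whose trajectories leave the domain. Closest to our construction are the flow spines of Ishii [10] and of Benedetti and Petronio [2, 14]. In dimension three, they intercept all trajectories by a transverse disc and delete a ball around it. That changes the domain and its transverse set. We borrow their use of transverse discs joined by strips, the mirror symmetry of Wilson's plugs [18], and Duff's rotated fields [6]. Our construction keeps the domain and the boundary derivatives fixed. It works in every dimension $n\ge2$, allows corners and degenerate tangencies, and yields polynomial fields. To our knowledge, the resulting characterization is new.

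Sect. 2 formulates the problem, and Sect. 3 answers it. Sect. 4 presents the underlying construction, Sect. 5 treats examples, and Sect. 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

Throughout, $n\ge2$. We write $S^\circ$, $\bar S$ and $\partial S$ for interior, closure and boundary. The flow of $f$ is $\phi(x,t)$, and $L_fp=\langle\nabla p,f\rangle$. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis, and a *source* if all its eigenvalues have positive real part. A *smooth domain* is a compact $n$-dimensional submanifold of $\mathbb R^n$ with boundary.

If a semi-algebraic set $X$ is partitioned into cells $C$, then $\chi(X)=\sum_C(-1)^{\dim C}$. This number is independent of the partition, additive and multiplicative. For compact $X$ it is the usual Euler characteristic.

### 2.1 Transverse sets and safe states

**Definition 1 (Transverse Set [1]).** For compact $S\subset\mathbb R^n$, let
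$$E(f,S)=\{x\in\partial S\mid\forall\epsilon>0\ \exists t\in[0,\epsilon).\ \phi(x,t)\notin S\}.$$

Let $\mathrm{Safe}(f,S)$ consist of the states that stay in $S$ for all $t\ge0$. Let $\mathrm{Inv}(f,S)$ consist of those that stay for all $t\in\mathbb R$. We use two standard facts about smooth fields on a compact set $M$.

- **(F1)** The $\omega$-limit set of a safe state lies in $\mathrm{Inv}$. Hence $\mathrm{Safe}=\emptyset$ if and only if $\mathrm{Inv}=\emptyset$.
- **(F2)** If $f_\nu\to v$ uniformly on $M$, $x_\nu\in\mathrm{Inv}(f_\nu,M)$ and $x_\nu\to x$, then $x\in\mathrm{Inv}(v,M)$. This follows from the Arzelà–Ascoli theorem.

### 2.2 Problem Formulation

Consider a mode in which the system must remain forever. Let $X_0\subseteq S$ be the set of states in which a reset, or the initial condition, may place it. A safe choice exists if and only if $X_0$ meets $\mathrm{Safe}(f,S)$.

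**Definition 2 (Forcing).** A transverse set $E$ *forces safety from* $X_0$ if $X_0\cap\mathrm{Safe}(f',S)\ne\emptyset$ for every polynomial field $f'$ with $E(f',S)=E$. When $X_0=S$, we say that $E$ *forces safety*.

- **Problem I:** Which transverse sets force safety?
- **Problem II:** Which force safety from a given closed set $X_0\ne S$?

### 2.3 Regular sets and grazing points

Let $S=\{g_1\le0,\dots,g_J\le0\}$ with polynomials $g_j$, and put $G=g_1\cdots g_J$. The index $j$ is *active* at $x\in S$ if $g_j(x)=0$.

**Definition 3.** The set $S$ is *regular* if it is nonempty, compact and connected, and at every $x\in S$ some vector $e$ satisfies $\langle\nabla g_j(x),e\rangle<0$ for all active $j$. A polynomial field $f$ is *non-sliding* if, for every $x\in S$ and every active $j$, some $L_f^ig_j(x)$ is nonzero.

Full-dimensional convex polytopes are regular. So are nonempty compact connected sets $\{g\le0\}$ for which $0$ is a regular value of $g$. By the implicit function theorem, a regular set is locally an epigraph. Hence $\partial S=S\cap\{G=0\}$, and $S^\circ$ is connected and dense in $S$.

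A non-sliding field has no zero on $\partial S$, and its trajectories meet $\partial S$ at isolated times. At $x\in\partial S$, choose $e$ not parallel to $f(x)$. Take flow-box coordinates $(t,y,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ centred at $x$, with $\partial_z=e$ at $x$. Then, locally,
$$f=\partial_t,\qquad S=\{z\ge u(t,y)\},\qquad u(0,0)=0. \tag{1}$$
Here $u$ is continuous, being the maximum of the functions whose graphs are the active constraints.

A point $c\in\partial S$ is *grazing* if $\phi(c,t)\in S^\circ$ for all small $t\neq0$.

**Lemma 1.** *Let $S$ be regular, $f$ non-sliding and $E=E(f,S)$. Every grazing point lies in $\bar E\setminus E$, and every point of $\bar E\setminus E$ lies in the closure of the set of grazing points.*

**Lemma 2.** *Let $f'=f+ph$, with $f$, $p$ and $h$ polynomial. At a zero of $p$, either all Lie derivatives of $p$ along both fields vanish, or the first nonzero ones have the same order and value. Consequently, for regular $S$ and $k\ge1$, we have $E(f+G^kh,S)=E(f,S)$.*

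Note that $f+G^kh$ and $f$ also have the same partial derivatives of order less than $k$ on $\partial S$.

## 3 Guaranteeing a Safe Reset

We write $E=E(f,S)$ and $d=\chi(S)-\chi(E)$. The converse results use the hypothesis

> **(H)** $S$ is regular, $f$ is polynomial and non-sliding, and $E$ is not closed.

By Lemma 1, the last condition says that there is at least one grazing point.

### 3.1 Unconstrained Resets

**Theorem 1 (Index Formula).** *Let $S$ be any compact semi-algebraic set, and $f$ a polynomial field without zeros on $\partial S$. Then*
$$\chi(S)-\chi(E)=\deg(-f,S^\circ,0),$$
*where $\deg$ is the Brouwer degree.*

For rational input data, this gives an exact test.

**Algorithm 1 (Euler Test).**

1. Compute $E$ from Lie derivatives [12, 8].
2. Compute a cylindrical algebraic decomposition adapted to $S$ and $E$.
3. Set $d=\sum(-1)^{\dim C}$, summing over the cells $C\subseteq S\setminus E$.
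4. Return "a safe reset exists" if $d\neq0$, and "no guarantee" otherwise.

The test detects only equilibria. Nevertheless, under (H) no boundary test is stronger.

**Theorem 2 (Correctness).** *Under (H), the set $E$ forces safety if and only if $\chi(E)\ne\chi(S)$. More precisely:*

- ***Soundness.*** *If $S$ is any compact semi-algebraic set and $d\ne0$, every polynomial field with transverse set $E$ has an equilibrium in $S$.*
- ***Completeness.*** *If (H) holds and $d=0$, then for every $k\ge1$ there is a polynomial field $h$ with $\mathrm{Safe}(f+G^kh,S)=\emptyset$.*

Completeness needs $E$ to be non-closed. In Example 1 with $a>2$, we have $d=0$ and safety is forced.

### 3.2 Constrained Resets

Outside one planar case, forbidding any open set of reset targets removes the guarantee altogether.

**Theorem 3.** *Assume (H).*

*(a) Let $n\ge3$, or let $n=2$ and $d\ge0$. For every nonempty open $O\subseteq S^\circ$ and every $k\ge1$, there is a polynomial field $h$ with $\mathrm{Safe}(f+G^kh,S)\subseteq O$. Hence $E$ forces safety from no closed set $X_0\neq S$.*

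*(b) If $S$ is the unit disc and $d<0$, then $E$ forces safety from $\partial S$. This case occurs.*

## 4 Constructing Systems with Given Boundary Data

When $E$ is closed, the Morse inequalities constrain the equilibria and the connections between them [3]. Under (H), and for $n\ge3$, only the index sum remains.

**Theorem 4 (Realization).** *Assume (H). Let $a_1,\dots,a_m\in S^\circ$ be distinct, with $m\ge0$. Let $A_1,\dots,A_m$ be hyperbolic matrices such that*
$$\sum_{i=1}^m\operatorname{sign}\det(-A_i)=d. \tag{2}$$
*If $n=2$, assume also that every $A_i$ is a source. Then for every $k\ge1$ there is a polynomial field $f'=f+G^kh$, with $h$ polynomial, such that*
$$f'(a_i)=0,\qquad Df'(a_i)=A_i,\qquad\mathrm{Inv}(f',S)=\{a_1,\dots,a_m\}.$$

Condition (2) is necessary by Theorem 1. The idea of the proof is that one grazing point can drain a distant cross-section. We join the two by a thin strip transverse to the flow. Just before the strip, we push trajectories along it towards the grazing point and out of $S$. Just after the strip, we undo the push. Every trajectory therefore either leaves $S$ or continues as before, so no new recurrence is created.

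To make this precise, assume (H). Fix a smooth domain $R\subset S^\circ$, possibly empty, with $S^\circ\setminus R$ connected, and put $M=S\setminus R^\circ$.

- A smooth field $v$ is *admissible* if it equals $f$ outside a compact subset of $S^\circ$ and points strictly out of $R$ along $\partial R$.
- A *section* $D$ is a smoothly embedded closed $(n-1)$-disc in $M^\circ$ that is transverse to $v$. Its *core* $D'$ is the concentric closed disc of half the radius.
- A *connector* from a grazing point $c$ to $D$ is a smooth embedded arc $\alpha$ along which $\alpha'$ and $v$ are linearly independent. It starts with a segment of the positive $z$-axis of (1) at $c$, and $\alpha\setminus\{c\}\subset M^\circ$. It ends at the centre of $D$, and $\alpha\cap D$ is a radius of $D$.

**Lemma 3 (Drain).** *Let $v$ be admissible, $\alpha$ a connector to a section $D$, and $V$ a neighbourhood of $\alpha\cup D'$. There is a diffeomorphism $H$ of $\mathbb R^n$, compactly supported in $V$, such that $H_*v=v$ outside a compact subset of $M^\circ$ and*
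$$H^{-1}(M)\subseteq M\setminus D'.$$

Thus every trajectory in $\mathrm{Inv}(H_*v,M)$ is the image under $H$ of a trajectory in $\mathrm{Inv}(v,M)$ that misses $D'$. Repeated draining gives the following result.

**Proposition 1.** *Let $v$ be admissible, with zero set $Z$ in $M$. Suppose that $Z$ consists of finitely many hyperbolic zeros, and that $Z=\emptyset$ if $n=2$. Then $v$ can be changed on a compact subset of $M^\circ\setminus Z$ into a smooth field $v'$ with $\mathrm{Inv}(v',M)=Z$.*

## 5 Case Study

We take one mode from each benchmark of [1]. We replace its safe set by the closure and ask for trajectories that remain in the mode. Put $g=|x|^2-1$.

### 5.1 Van der Pol oscillator

Here $f=(-2x_2,\ x_1+0.5(x_1^2-0.21)x_2)$, and $S$ is the annulus $\{g\le0,\ x_1^2+(x_2-0.3)^2\ge0.1\}$. The only equilibrium is the origin, which is outside $S$, so $d=0$.

The field crosses each boundary circle at its top point. Thus neither circle is invariant, and $f$ is non-sliding. At $(1,0)$ we have $L_fg=0$ and $L_f^2g=-2$, so this point is grazing. By Theorem 2, no finite number of boundary derivatives can certify a safe state.

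### 5.2 Aircraft conflict resolution

In the avoid mode, $f=(0.1+x_2,\ -0.2-x_1)$ and $S$ is the unit disc. The function $L_fg=0.2x_1-0.4x_2$ vanishes on the circle at $\pm(2,1)/\sqrt5$, where $L_f^2g=0.1\pm1/\sqrt5$. Hence $E$ is a half-open semicircle and $d=1$.

Safety is forced, although $E$ and $S$ are both contractible. By Theorem 4, the same boundary data allow the safe states to be just one arbitrarily placed interior point.

### 5.3 Clohessy–Wiltshire–Hill equations

In the first mode, $S$ is the unit ball of $\mathbb R^4$ and
$$f=(x_2,\ 3x_1+2x_4+\varepsilon,\ x_4,\ -2x_2+\varepsilon),\qquad\varepsilon=1/150.$$
Since $L_f(2x_1+x_4)=\varepsilon$, no state is safe. So $d=0$. Also $f$ is non-sliding, because a sliding trajectory would stay on the sphere forever.

At $(0,0,-1,0)$ we have $L_fg=0$ and $L_f^2g=4\varepsilon^2-2\varepsilon<0$, so (H) holds. By Theorem 4, the same boundary data allow an invariant set consisting of a sink and a saddle, with no trajectory in $S$ joining them.

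## 6 Conclusion

For regular safe sets and non-sliding polynomial fields, a non-closed transverse set guarantees a safe reset exactly when its Euler characteristic differs from that of the safe set. In dimension at least three, it guarantees nothing once resets are restricted to a proper closed subset.

Our construction gives no bound on the degree of $h$. It would be useful to find one, and to treat sliding fields and structured classes such as second-order mechanical systems.

## A Proof of Lemma 1

Let $c$ be grazing, so that $c\notin E$. In the coordinates (1), we have $u(-t_1,0)<0$ for small $t_1>0$. For small $\epsilon>0$, the trajectory $t\mapsto(t,0,-\epsilon)$ is in $S$ at $t=-t_1$ and outside $S$ at $t=0$. It meets $E$ in between. Letting $t_1,\epsilon\to0$ gives $c\in\bar E$.

Now let $x\in\bar E\setminus E$, and use (1) at $x$. Since $x\notin E$ and $f$ is non-sliding, $u(t_1,0)<0$ for all small $t_1>0$. Fix such a $t_1$. Take $(t_0,y_0,z_0)\in E$ so close to $x$ that $t_0<t_1$ and
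$$z_0=u(t_0,y_0)>u(t_1,y_0).$$
Since this point is in $E$, we have $u(t,y_0)>z_0$ for some $t\in(t_0,t_1)$. So $u(\cdot,y_0)$ attains its maximum over $[t_0,t_1]$ at an interior point $t^*$.

The trajectory through the boundary point $c=(t^*,y_0,u(t^*,y_0))$ therefore stays in $S$ for small positive and negative times. As $f$ is non-sliding, $c$ is grazing. By continuity of $u$, it can be taken arbitrarily close to $x$. ∎

## B Proof of Lemma 2

For every polynomial $q$ we have $L_{f'}q=L_fq+pL_hq$. By induction, $L^i_{f'}p-L^i_fp$ lies in the ideal generated by $p,L_fp,\dots,L_f^{i-1}p$. This proves the first claim.

Trajectories are analytic, so $x\in E$ if and only if the first nonzero Lie derivative of some active $g_j$ is positive at $x$. The second claim follows because each $g_j$ divides $G^k$. ∎

## C Proof of Theorem 1

For semi-algebraic $X$, let
$$X^+=\{x\mid\phi(x,t)\in X\text{ for all sufficiently small }t>0\}\subseteq\bar X.$$
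This set is semi-algebraic [12]. Along any trajectory, a polynomial has constant sign on some interval $(0,\epsilon)$. Hence $X\mapsto X^+$ preserves finite disjoint unions, and $\mu_f(X)=\chi(X^+)$ is additive. Since $S^+=S\setminus E$, we have $\mu_f(S)=\chi(S)-\chi(E)$.

**Step 1: if $X$ is bounded and $f$ has no zero in $\bar X$, then $\mu_f(X)=0$.** Cut $X$ by a fine grid. By additivity, we may assume that $\bar X$ lies in the interior of one flow box, whose chart $\Phi$ is analytic near a closed cube.

On this cube, $\Phi$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ [4]. In any o-minimal structure, $\chi$ is invariant under definable bijections. Moreover, a set has $\chi=0$ if all its fibres under a coordinate projection do [5, Ch. 4].

Each flow line of the cube meets $\Phi^{-1}(X)$ in finitely many points and intervals, away from the ends of the line. It therefore meets $\Phi^{-1}(X^+)$ in a finite disjoint union of half-open intervals $[a,b)$. Each of these has $\chi=0$, so $\chi(X^+)=0$.

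**Step 2: reduction to hyperbolic zeros.** Choose a polynomial $p$ that is positive on $\partial S$ and negative at all zeros of $f$ in $S$. Put $S_1=S\cap\{p\le0\}\subset S^\circ$ and
$$f'=f+p\cdot(a+\lambda x),\qquad(a,\lambda)\in\mathbb R^n\times\mathbb R.$$
For small $(a,\lambda)$, the field $f'$ has no zero in $S\cap\{p\ge0\}$ and has the same degree as $f$. Step 1 and Lemma 2 give
$$\mu_f(S)=\mu_f(S_1)=\mu_{f'}(S_1)=\mu_{f'}(S).$$

A point $x$ with $p(x)<0$ is a zero of $f'$ exactly when $a=-f(x)/p(x)-\lambda x$. In that case
$$Df'(x)=p(x)\big(D(f/p)(x)+\lambda I\big).$$
For each $x$, this matrix is hyperbolic for all but finitely many $\lambda$. The exceptional pairs $(x,\lambda)$ form a null set. So does their image under the smooth map $(x,\lambda)\mapsto(a,\lambda)$. We may thus assume that all zeros of $f$ in $S$ are hyperbolic, and hence finite in number.

**Step 3: the contribution of a zero.** Near a zero, take stable and unstable linear coordinates $(x_s,x_u)$ with adapted Euclidean norms. Let $B=\{|x_s|\le\epsilon,\ |x_u|\le\epsilon\}$. For small $\epsilon$, the norm $|x_s|$ strictly decreases on the face $|x_s|=\epsilon$, and $|x_u|$ strictly increases on the face $|x_u|=\epsilon$. Therefore $B^+=\{|x_s|\le\epsilon,\ |x_u|<\epsilon\}$, and
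$$\mu_f(B)=(-1)^{\dim x_u}=\operatorname{sign}\det(-Df).$$
By Step 1, the complement of these boxes in $S$ contributes $0$. The sum over the zeros is $\deg(-f,S^\circ,0)$. ∎

## D Proof of Lemma 3

Put $X=\alpha\cup D'$.

**Step 1: a transverse hypersurface containing $X$.** Locally, $X$ lies in a hypersurface transverse to $v$. The flow time from it is a function $\tau_i$ with $\tau_i=0$ on $X$ and $L_v\tau_i=1$. Near $c$ we use the coordinate $t$ of (1), and near $D'$ we use the flow time from $D$. Glue these functions by a partition of unity, keeping the last two choices. The result $\tau$ satisfies $\tau=0$ and $L_v\tau=1$ on $X$.

So $\Sigma=\{\tau=0\}$ is a transverse hypersurface near $X$. After shrinking $\Sigma$, the flow gives coordinates $(\sigma,t)$ on a tube $\Sigma\times(-\delta_0,\delta_0)\subset V$, in which $v=\partial_t$. Near $c$ these are the coordinates (1), with $\sigma=(y,z)$.

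**Step 2: a thin neighbourhood.** Let $Q=\{|y|<r,\ |z|<r\}\subset\Sigma$. Take $r$ so small that $X$ coincides with $\{y=0,\ z\ge0\}$ near $\bar Q$, and that $\bar Q$ misses $D$. We also require that $M=\{z\ge u(t,y)\}$ on $Q\times(-r,r)$.

The set $X\setminus Q$ is compact in $M^\circ$. Also $u(t,0)<0$ for small $t\neq0$, because $c$ is grazing. Hence, for small $\delta>0$, the inclusions
$$(N\setminus Q)\times[-2\delta,2\delta]\subset M^\circ,\qquad N\times\{\delta\le|t|\le2\delta\}\subset M^\circ \tag{3}$$
hold with $N=X$. Fix such a $\delta$ with $2\delta<\min(r,\delta_0)$. By compactness, (3) still holds for a small open neighbourhood $N$ of $X$ in $\Sigma$. We may assume that $N\cap Q\subset\{z>-r/2\}$.

**Step 3: an isotopy of $\Sigma$.** Prolong $\alpha$ along the negative $z$-axis, within $N$, to a point $c'$. Then $(c',0)\notin S$. By a partition of unity, choose a field $w$ on $\Sigma$, compactly supported in $N$, with two properties:

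- along the prolonged arc, $w$ is nonzero, tangent and directed towards $c'$;
- on $Q$, it is a nonnegative multiple of $-\partial_z$.

In finite time, the flow of $w$ takes the centre of $D$ to $c'$. It thus takes a neighbourhood $P$ of the centre into $\{\sigma\mid(\sigma,0)\notin S\}$. Precede this flow by a radial isotopy, supported near $D'$ in $D\cap N$, that shrinks $D'$ into $P$.

We obtain a smooth isotopy $\kappa_s$, $0\le s\le1$, compactly supported in $N$, with $\kappa_0=\mathrm{id}$. It satisfies:

(i) $\kappa_1(D')\times\{0\}$ misses $S$;

(ii) each $\kappa_s$ maps every $(y,z)\in Q$ to a point $(y,z')\in Q$ with $z'\le z$.

**Step 4: the diffeomorphism.** Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\delta,\delta]$ and supported in $(-2\delta,2\delta)$. Define
$$H(\sigma,t)=(\kappa_{\beta(t)}(\sigma),t)$$
on the tube, and let $H$ be the identity elsewhere. Then $H_*\partial_t=\partial_t$ wherever $\beta'(t)=0$. So $H_*v=v$ outside a compact subset of $N\times\{\delta\le|t|\le2\delta\}$, which lies in $M^\circ$ by (3).

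Consider a point outside $M$ that $H$ moves. By (3), it lies in $Q\times[-2\delta,2\delta]$, so it satisfies $z<u(t,y)$. By (ii), so does its image. Hence $H^{-1}(M)\subseteq M$. By (i), $H^{-1}(M)$ misses $D'$. ∎

## E Proof of Proposition 1

A grazing point exists by Lemma 1. No trajectory lies in $\partial M$, because $f$ is non-sliding and $v$ is transverse to $\partial R$.

### E.1 The case $n\ge3$

**Step 1: finitely many sections.** By hyperbolicity, $Z$ has an open neighbourhood $B$ containing no entire nonconstant trajectory. Every nonconstant trajectory in $\mathrm{Inv}(v,M)$ therefore meets the compact set $K=\mathrm{Inv}(v,M)\setminus B$.

The trajectory of each $x\in K$ meets $M^\circ$, so it passes through the centre of some section. The trajectories of nearby points meet the core of that section. By compactness, finitely many sections have the following property:

$(*)$ Every nonconstant trajectory in $\mathrm{Inv}(v,M)$ meets one of their cores.

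**Step 2: making them disjoint.** Suppose that some of the sections are already pairwise disjoint, and let $D$ be the next. The flow embeds $D\times(-\epsilon,\epsilon)$ in $M^\circ$ for small $\epsilon$.

For $x\in D'$, the segment $\{x\}\times(-\epsilon,\epsilon)$ meets the earlier sections in a discrete set. So there are a disc $\Delta_x\subset D$ centred at $x$ and an open interval $I_x\subset(-\epsilon,\epsilon)$ such that $\Delta_x\times I_x$ misses them. Finitely many of the cores $\Delta_x'$ cover $D'$. Replace $D$ by the corresponding sections $\Delta_x\times\{t_x\}$, with distinct times $t_x\in I_x$. This preserves $(*)$. We end with disjoint sections $D_1,\dots,D_l$.

**Step 3: draining.** The set $M^\circ\setminus(Z\cup D_1\cup\dots\cup D_l)$ is connected, since finitely many points and disjoint smooth closed discs do not separate a connected open set. Hence there is a smooth arc from a grazing point to the centre of $D_1$, with the end pieces required of a connector, which otherwise runs in this set.

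Perturb its middle part into general position. Self-intersection is a condition of codimension $n>2$ on pairs of parameters. Dependence of $\alpha'$ and $v$ is a condition of codimension $n-1>1$ on one parameter. By jet transversality neither occurs, so the arc is a connector.

Apply Lemma 3, with $V$ missing $D_2,\dots,D_l$ and all zeros of $v$. The field $H_*v$ is admissible and has the same zeros. Since $H$ is the identity near $D_2,\dots,D_l$, these sections satisfy $(*)$ for $H_*v$. After $l$ such steps, no nonconstant trajectory remains in $\mathrm{Inv}$.

### E.2 The case $n=2$

Here $v$ has no zero in $M$. By the Poincaré–Bendixson theorem, it suffices to remove all *cycles*, meaning periodic trajectories contained in $M$.

There are only finitely many grazing points. Indeed, each lies in one of the semi-algebraic sets $S\cap\{g_j=L_fg_j=0\}$. If such a set were infinite, it would contain an arc along which $f$ slides.

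**Step 1: finitely many cycles, all hyperbolic and contained in $M^\circ$.** By compactness, some neighbourhood of $\partial M$ in $M$ contains no entire trajectory. Choose a smooth $\beta\ge0$, compactly supported in $M^\circ$ and positive on the rest of $M$ outside that neighbourhood. Put
$$v_\lambda=v+\lambda\beta v^\perp,$$
where $\perp$ denotes rotation by $\pi/2$. This field is admissible and has no zero in $M$. Each of its cycles meets $\{\beta>0\}$.

Let $\Delta(s,\lambda)$ be the displacement of the return map on a transversal to a cycle of period $T$. By the variational equation (cf. [6]), $\partial_\lambda\Delta$ at the cycle is a nonzero multiple of
$$\int_0^T\exp\Big(-\int_0^t\operatorname{div}v_\lambda\Big)\,\beta|v|^2\,dt>0 .$$
So the nearby cycles form a smooth graph $\lambda=\Lambda(s)$, and the non-hyperbolic ones correspond to $\Lambda'(s)=0$. Countably many such graphs account for all cycles. By Sard's theorem, all cycles are hyperbolic for almost every $\lambda$.

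Since $\partial_\lambda\Delta\ne0$, a given grazing point lies on a cycle for only countably many $\lambda$. A cycle can touch $\partial M$ only at a grazing point. Replacing $v$ by a suitable $v_\lambda$, we may assume that all cycles are hyperbolic and lie in $M^\circ$.

They are then finite in number. Otherwise, points on distinct cycles would accumulate at some $x\in\mathrm{Inv}(v,M)$. By Poincaré–Bendixson, $x$ lies on a cycle or converges to an attracting one. In either case all points near $x$ converge to that cycle in forward or backward time, a contradiction.

**Step 2: if a cycle exists, some grazing trajectory converges to a cycle.** Let $Y=\mathrm{Safe}(v,M)\cup\mathrm{Safe}(-v,M)$, a nonempty closed set. Suppose that it contains no grazing point. We show that it is open in $M$.

A neighbourhood of each cycle lies in $Y$. Let $x\in\mathrm{Safe}(v,M)$ lie on no cycle. Its trajectory converges to an attracting cycle. It stays in $M^\circ$ for $t>0$, since a later contact with $\partial M$ would be a grazing point in $Y$.

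The point $x$ neither is grazing nor leaves $M$ immediately. By Lemma 1, the finiteness of the grazing set and transversality along $\partial R$, no point of $M$ near $x$ leaves immediately. So all points of $M$ near $x$ stay in $M$ for a fixed short time. By continuous dependence, they then follow $x$ inside $M^\circ$ to the attracting cycle. Backward time is symmetric.

Thus $Y$ is open and closed in the connected set $M$, so $Y=M$. This contradicts the existence of a grazing point.

Reversing time if necessary, we obtain a grazing point $c$ whose forward trajectory stays in $M$ and converges to an attracting cycle $\gamma$. The reversal is harmless, since neither Step 3 nor Lemma 3 uses the direction of $v$ on $\partial R$. Replace $c$ by the last grazing point on this trajectory. Then $\phi(c,t)\in M^\circ$ for all $t>0$.

**Step 3: removing $\gamma$.** Choose a thin annulus $A\subset M^\circ$ around $\gamma$, meeting no other cycle, with $v$ pointing strictly inward on $\partial A$. Give it coordinates $(r,\theta)\in[-1,1]\times\mathbb S^1$ such that $v=-r\partial_r$ near $\partial A$. We may assume that the trajectory of $c$ enters through $r=1$.

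Extend the coordinates $(t,z)$ at $c$ by the flow, up to $A$. In this long flow box, the points with $t\ge0$ and small $z>0$ lie in $M^\circ$ and on no cycle. Draw an arc $\alpha$ through these points that starts along the $z$-axis, has $z'>0$ throughout, and ends by crossing $\{r=1\}$ transversally. It is transverse to $v=\partial_t$.

At its end we have $r'<0$ and $\theta'\ne0$, say $\theta'>0$. Continue $\alpha$ inside $A$, with $r'<0$ and $\theta'>0$, until slightly beyond $r=0$. On $A$, replace $v$ by
$$-r\,\partial_r-b(r)\,\partial_\theta,$$
where $b\ge0$ is smooth, $b(0)>0$, and $b=0$ near $\pm1$. This replaces $\gamma$ by the hyperbolic cycle $\{r=0\}$ and changes no other cycle.

Along $\alpha$, for $0\le r\le1$, we have
$$\det(\alpha',v)=-r'b+r\theta'>0.$$
So a short subarc $D$ centred at the crossing with $\{r=0\}$ is a section, and $\alpha$ up to that crossing is a connector. Apply Lemma 3, with $V$ missing the other cycles. The new field has exactly those other cycles, which are still hyperbolic and contained in $M^\circ$. Repeating Steps 2 and 3 removes all cycles. ∎

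## F Proof of Theorem 4

**Step 1: an extension principle.** Let $C\subset S^\circ$ be a smooth domain, possibly empty, each of whose components has connected boundary. Then $S^\circ\setminus C$ is connected. Let $v_0$ be a smooth field near $C$, nonzero on $\partial C$, with $\deg(-v_0,C^\circ,0)=d$. We claim that some smooth field $v$ equals $v_0$ near $C$, equals $f$ outside a compact subset of $S^\circ$, and has no zero in $S\setminus C^\circ$.

Choose a connected smooth domain $W\subset S^\circ$ whose interior contains $C$ and all zeros of $f$ in $S$. Then $W\setminus C^\circ$ is connected. On its boundary, the normalized fields $f$ and $v_0$ define a map to $\mathbb S^{n-1}$, which has degree $0$ by Theorem 1.

Hopf's extension theorem [9, Ch. 3, §6] states that a degree-zero map from the boundary of a compact connected oriented $n$-manifold to $\mathbb S^{n-1}$ extends over the manifold. Rescaling and smoothing such an extension gives $v$.

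**Step 2: a smooth solution.** Let $C$ be a union of small disjoint closed ellipsoids $B_i$ centred at the $a_i$, and put $v_0=A_i(x-a_i)$ near $B_i$. By (2), Step 1 applies.

If $n\ge3$, Proposition 1 with $R=\emptyset$ gives a field $v'$ with $\mathrm{Inv}(v',S)=\{a_1,\dots,a_m\}$.

If $n=2$, choose the $B_i$ so that $v_0$ points strictly outward, and apply Proposition 1 with $R=C$. A trajectory of $v'$ that meets $M$ cannot pass from $M$ into $R^\circ$, so it leaves $S$ by (F1). The only entire trajectory in $B_i$ is $a_i$. Hence the same conclusion holds.

In both cases, $v'=A_i(x-a_i)$ on small disjoint closed balls $U_i\subset S^\circ$ centred at the $a_i$.

**Step 3: a polynomial solution.** The field $q=(v'-f)/G^k$, extended by zero, is smooth with compact support in $S^\circ$. By Weierstrass approximation and Hermite interpolation, there are polynomial fields $h_\nu\to q$ in $C^1$ near $S$, with the same values and first derivatives as $q$ at the $a_i$. Then $f_\nu=f+G^kh_\nu$ converges to $v'$ in $C^1$, with $f_\nu(a_i)=0$ and $Df_\nu(a_i)=A_i$.

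By hyperbolicity, there is a quadratic form $P_i$ in $x-a_i$ with $L_{v'}P_i\ge|x-a_i|^2$ on $U_i$. For large $\nu$, the $C^1$ convergence gives $L_{f_\nu}P_i\ge\frac12|x-a_i|^2$ there. An entire trajectory of $f_\nu$ in $U_i$ therefore tends to $a_i$ in both time directions. As $P_i$ is monotone along it, $P_i$ is constant, and so the trajectory is $a_i$.

Thus any other trajectory in $\mathrm{Inv}(f_\nu,S)$ has a point outside $\bigcup U_i$. If this happened for infinitely many $\nu$, then (F2) would give a point of $\mathrm{Inv}(v',S)$ outside $\bigcup U_i^\circ$, which is impossible. Take $f'=f_\nu$ with $\nu$ large. ∎

## G Proof of Theorem 2

For soundness, let $f'$ be a polynomial field with transverse set $E$. Either it vanishes somewhere on $\partial S$, or Theorem 1 gives $\deg(-f',S^\circ,0)=d\ne0$. In both cases it has an equilibrium in $S$, which is a safe state.

Completeness follows from Theorem 4 with $m=0$, together with (F1). By Lemma 2, the resulting field has transverse set $E$, so $E$ does not force safety. ∎

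## H Proof of Theorem 3

**(a)** If $n=2$, apply Theorem 4 with $d$ sources placed in $O$. By (F1), a safe trajectory converges to one of these sources, so it is that source.

Let $n\ge3$, and put $e=(-1)^nd$. Choose a smooth domain $R\subset O$ with $\chi(R)=e$. For $e\ge0$, take $e$ disjoint balls. For $e<0$, take a ball with $1-e$ one-handles. Each component has connected boundary, since $n\ge3$.

Let $v_0$ point strictly out of $R$. By the Poincaré–Hopf theorem, $\deg(-v_0,R^\circ,0)=(-1)^n\chi(R)=d$. Step 1 of Appendix F and Proposition 1 then give an admissible field $v'$ with $\mathrm{Inv}(v',M)=\emptyset$.

Approximate $v'$ by $f'=f+G^kh$, as in Appendix F. If the approximation is close enough, $f'$ still points out of $R$, and $\mathrm{Inv}(f',M)=\emptyset$ by (F2). A trajectory starting in $M$ must then leave $M$, and it can do so only by leaving $S$. Hence $\mathrm{Safe}(f',S)\subseteq R\subset O$.

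For the last assertion, take $O=S^\circ\setminus X_0$ and use Lemma 2.

**(b)** Suppose that $f'$ has transverse set $E$ and no safe state on $\partial S$. By Theorem 1, $\deg(f',S^\circ,0)=d<0$.

We use Conley's attractor criterion [3, Ch. II, §5]: if no boundary point of a compact set stays in it for all negative time, then its maximal invariant subset is asymptotically stable. So $\mathrm{Inv}(f',S)$ is asymptotically stable for $-f'$, and it therefore has a smooth strict Lyapunov function [19]. A small regular sublevel set is a smooth domain in $S^\circ$ that contains all zeros of $f'$ in $S$ and whose boundary is transverse to $f'$.

The outermost boundary circles of this domain bound disjoint discs in $S^\circ$. These discs contain all those zeros, and each contributes degree $1$. Thus $d\ge0$, a contradiction.

To see that the case occurs, take $f=p\,x+q\,x^\perp$ with polynomials $p$ and $q$, and let $g=|x|^2-1$. On the unit circle, $L_fg=2p$, and $L_f^2g=2q\,\partial_\theta p$ wherever $p=0$. Let $p$ have exactly six zeros on the circle, all simple. Choose $q$ so that $q\,\partial_\theta p$ is positive at five of them and negative at the sixth. Then $E$ consists of two closed arcs and one half-open arc. So (H) holds and $d=-1$. ∎
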